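# A Short Proof of the High-Fidelity Capacities of Neural Associative Memories

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Palm and Sommer calculated the information that a one-step associative memory returns with high fidelity when it stores random patterns with sparse contents. They found $\ln 2$ bits per synapse for binary Hebbian storage and $1/(2\ln 2)$ for incremental storage with the covariance rule. We give a short, elementary proof of both values, as upper and as lower bounds. It includes the optimality of the covariance rule, the reduction for incomplete inputs, and the completion capacities $(\ln 2)/4$ and $1/(8\ln 2)$. For $m$ input lines, address density $p$ and content density $q\to0$, we assume $mp\to\infty$ and $\ln(1/q)=o(\sqrt m)$. The binary values require $mp$ to be tuned to a suitable multiple of $\ln(1/q)$. The incremental values require $mp\gg\ln(1/q)$ and a suitably centred input; for completion we use $\{0,1\}$ inputs with $mp^2\to0$.

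## 1 Introduction and Overview

The efficiency of a matrix memory can be expressed by one number, the information recalled per synapse. Willshaw, Buneman and Longuet-Higgins [1] obtained $\ln 2$ bits for binary synapses. For real-valued synapses and sparse patterns, the value $1/(2\ln2)$ emerged some twenty years later [2, 3, 4].

Palm and Sommer [5] derived both values in a common framework, together with fault tolerance and pattern completion. Their chapter has no numbered main theorem. We take its main result to be the asymptotic high-fidelity capacities for random patterns (their Sect. 1.5 and Tables 1.2 and 1.3), with the optimality of the covariance rule on which these rest.

Their derivation passes through the asymptotic independence of synapses, a covariance calculation, an optimization in three parameters, a normal approximation and an explicit conditional entropy. The normal approximation is applied to probabilities that tend to zero, where the central limit theorem gives no relative accuracy. Three observations replace these steps.

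- Under the high-fidelity requirement, every capacity is a multiple of one quantity, the *load*.
- Binary synapses are exactly independent once we know how often their neuron fired during learning.
- For incremental storage, one Cauchy–Schwarz inequality bounds the signal-to-noise ratio of all local rules. One Taylor expansion, used twice, turns this ratio into the error exponent.

Section 2 fixes the model and Sect. 3 determines the admissible loads, using two estimates proved in the appendices. Section 4 converts loads into bits. The theorem is in Sect. 5. It assumes $mp\to\infty$ and, for sparse contents, $\ln(1/q)=o(\sqrt m)$; for incremental storage it also assumes $\ln(1/q)=o(mp)$. Section 6 discusses these conditions and the literature.

## 2 The Memory Model

### 2.1 Storage

We store $M+1$ pairs $(x^l,y^l)$, $l=0,\dots,M$, of independent bits. Each of the $m$ address bits equals 1 with probability $p\le\frac12$, and each content bit with probability $q\le\frac12$. Put $\bar p=1-p$ and $\bar q=1-q$. All output neurons obey the same law, so we look at one of them and write $y^l$ for its bit. Its weights are

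$$w_i=\sum_l R(x_i^l,y^l)\quad\text{(incremental storage)},\qquad w_i=\max_l x_i^ly^l\quad\text{(binary storage)}.$$

Any function $R$ on $\{0,1\}^2$ is a *local rule*. Examples are the Hebb rule $H=xy$, the covariance rule $R_0=(x-p)(y-q)$ and the agreement rule $(2x-1)(2y-1)$.

### 2.2 Retrieval

The *cue* $c$ arises from $x^0$ by keeping each 1 independently with a fixed probability $p'\in(0,1]$. Its activity $K=\sum c_i$ has mean $mpp'$. Line $i$ carries $u_i=1$ if $c_i=1$, and $u_i=a\in[-1,0]$ otherwise. As in [5], binary storage uses $a=0$. The neuron fires, $\tilde y=1$, if

$$d:=\sum_iu_iw_i\ \ge\ \Theta(K),$$

where the threshold is an arbitrary function of the activity. The error probabilities are

$$e_1=P(\tilde y=0\mid y^0=1),\qquad e_0=P(\tilde y=1\mid y^0=0).$$

The *high-fidelity* (hi-fi) requirement is $e_1\to0$ and $e_0/q\to0$.

Limits refer to $m\to\infty$. All parameters except $p'$, including the rule, may depend on $m$, and **we always assume $mp\to\infty$**. Call $K$ *typical* if $|K-mpp'|\le(mp)^{2/3}$. By Chebyshev's inequality this has probability tending to 1.

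## 3 Analysis of One Retrieval Step

For a sequence $b\to\infty$ we consider the requirement

$$e_1\to0,\qquad e^{b}e_0\to0,\tag{1}$$

and define the *load* $\lambda=Mqb/m$. For $q\to0$ and $b=\ln(1/q)$, condition (1) is the hi-fi requirement.

### 3.1 Binary Storage

The pairs $1,\dots,M$ leave a given synapse at 0 with probability $p_0=(1-pq)^M$. Put $p_1=1-p_0$, and let $P_k$ be the probability that they set $k$ given synapses of our neuron to 1. Appendix 1 shows that

$$p_1^k\le P_k\le p_1^k\,e^{O(k^2p)}.\tag{2}$$

The lower bound always holds. The upper bound holds if $kp\to0$ and $Mpq$ is bounded away from zero.

Let $F(h)=-h\ln(1-e^{-h})$, extended continuously by $F(0)=F(\infty)=0$.

**Proposition 1.** *Put $h_m=b/(mpp')$.*

*(a) Condition (1) implies $\lambda\le p'F(h_m)+o(1)$.*

*(b) If $h_m\to h\in(0,\infty)$ and $b=o(\sqrt m)$, then (1) can be met with any limiting load in $(0,p'F(h))$.*

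*Proof.* If $y^0=1$, then $d=K$. Hence the event $G=\{\Theta(K)\le K\}$ has probability $1-e_1$. Note also that $\lambda=p'h_m\,Mpq$.

(a) On $G$, the neuron fires whenever all $K$ addressed synapses are set. By (2) and Jensen's inequality,

$$e_0\ge E[1_G\,p_1^K]\ge(1-e_1)\,p_1^{\,mpp'/(1-e_1)}.$$

So (1) forces $p_1\le e^{-h'}$ with $h'=(1-o(1))h_m$. Therefore $Mpq\le-\ln p_0\le-\ln(1-e^{-h'})$, which gives the claim.

(b) Fix $h'>h$ and $\varepsilon>0$ with $(1-\varepsilon)h'>h$. Choose $M$ so that $Mpq\to-\ln(1-e^{-h'})$, that is, $p_1\to e^{-h'}$. Put $k=\lceil(1-\varepsilon)mpp'\rceil$ and $\Theta=\max(K,k)$. Then $e_1=P(K<k)\to0$. Since $kp=O(b^2/m)\to0$, (2) gives

$$e_0\le P_k=e^{-k(h'+o(1))}=o(e^{-b}).$$

The load tends to $-p'h\ln(1-e^{-h'})$, which ranges over the stated interval as $h'$ varies. ∎

### 3.2 Incremental Storage

**Signal and noise.** Every local rule can be written as

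$$R(x,y)=\alpha+\beta y+g_y\,(x-p).$$

For $R_0$ we have $(\beta,g_1,g_0)=(0,\bar q,-q)$, and for $H$ we have $(p,1,0)$. Fix the cue and put

$$U=\sum u_i,\qquad v=p\bar p\sum u_i^2,\qquad S=\sum u_i\,E[x_i^0-p\mid c].$$

These depend on the cue only through $K$. Apart from the constant $\alpha U$, pair $l$ contributes

$$Z_l=\beta U y^l+g_{y^l}\sum_iu_i(x_i^l-p)$$

to $d$. The *signal* $s$ is the difference between the means of $d$ for $y^0=1$ and $y^0=0$. The *noise* $\sigma^2$ is the variance of $Z_1+\dots+Z_M$. Conditioning on $y^l$ gives

$$s=\beta U+(g_1-g_0)S,\qquad \sigma^2=M\big[q\bar q\,\beta^2U^2+q\,g_1^2v+\bar q\,g_0^2v\big].\tag{3}$$

Put $r=s/\sigma$, with $r=0$ if $\sigma=0$.

**The optimal rule.** Let $\mu=Eu_i=a+(1-a)pp'$ and $\nu=Eu_i^2=pp'+a^2(1-pp')$, and define

$$f=\frac{(1-a)^2p'^2p\bar p}{\nu}=\Big(1-\frac{\mu^2}{\nu}\Big)\frac{p'\bar p}{1-pp'}\le1.\tag{4}$$

The second form shows that zero average input, $\mu=0$, is the best choice of $a$.

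**Proposition 2.** *Uniformly over typical $K$, every local rule satisfies*

$$r^2\le(1+o(1))\,\frac{mf}{Mq\bar q}.\tag{5}$$

*The rule $R_0$ attains this bound, with $r>0$. If $p,q\to0$ and $m\mu^2\to0$, so does $H$, on a set of typical $K$ whose probability tends to 1.*

*Proof.* Apply the Cauchy–Schwarz inequality to the three terms in (3):

$$r^2\le\frac1M\Big(\frac1{q\bar q}+\frac{S^2}{qv}+\frac{S^2}{\bar qv}\Big)=\frac{1+S^2/v}{Mq\bar q}.$$

For $R_0$ we have $s=S$ and $\sigma^2=Mq\bar qv$, which gives the right side without the summand 1.

Both $S$ and $v$ are combinations of $K$ and $m-K$ with nonnegative coefficients. For typical $K$ they are therefore asymptotic to their means, $m(1-a)p'p\bar p$ and $mp\bar p\nu$. Hence $S^2/v\sim mf\ge mp'^2p/2\to\infty$, and the summand 1 is negligible.

For $H$ we have $s=S+pU$ and $\sigma^2=Mq(v+\bar qp^2U^2)$, so it suffices that $(pU)^2=o(v)$. Since $\nu\ge pp'$,

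$$E(pU)^2\le p^2(m\nu+m^2\mu^2)\le mp\nu\,(p+m\mu^2/p')=o(mp\nu).$$

Markov's inequality finishes the proof. ∎

**Setting the threshold.** Suppose that

$$b=o(mp),\qquad b=o(\sqrt m),\tag{6}$$

and that $\lambda$ is bounded away from zero. Appendix 2 shows that, given a typical cue with $\sigma>0$ and either value of $y^0$,

$$P\big(\pm(d-Ed)\ge z\sigma\sqrt b\,\big)=e^{-(z^2/2+o(1))b}\qquad\text{for each fixed }z>0.\tag{7}$$

Thus the dividing line for (1) is $r^2=2b$.

**Proposition 3.** *Assume (6), and let $\lambda$ be bounded away from zero. Let $G$ be a set of typical values of $K$, and fix $t>0$.*

*(a) If $t>\sqrt2$, $r\ge t\sqrt b$ on $G$, and $P(G)\to1$, then some threshold satisfies (1).*

*(b) If $t<\sqrt2$ and $r\le t\sqrt b$ on $G$, then every threshold has $e_1+e^be_0\ge P(G)-o(1)$.*

*Proof.* Fix $z$ strictly between $t$ and $\sqrt2$, and put $\theta=E[d\mid c,y^0=0]+z\sigma\sqrt b$.

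(a) Take $\Theta=\theta$ on $G$ and $\Theta=\infty$ elsewhere. By (7), $e_0=o(e^{-b})$. For $y^0=1$ and $K\in G$, the mean of $d$ exceeds $\theta$ by at least $(t-z)\sigma\sqrt b$. Hence $e_1\to0$.

(b) Fix a cue with $K\in G$. If $\sigma=0$, then $d$ does not depend on $y^0$, and the two conditional errors add up to 1. Otherwise we use (7). If $\Theta\le\theta$, a neuron with $y^0=0$ fires with probability at least $e^{-b}$ for large $m$. If $\Theta>\theta$, a neuron with $y^0=1$ stays silent with probability $1-o(1)$, since its mean lies at least $(z-t)\sigma\sqrt b$ below $\theta$. Now average over the cues. ∎

By (5), $r^2/b\le(1+o(1))f/(\bar q\lambda)$. If $\bar q\lambda\ge f/2+\varepsilon$ along a subsequence, part (b) applies there with all typical $K$ and excludes (1). So for every local rule, (1) and (6) imply

$$\bar q\lambda\le f/2+o(1).\tag{8}$$

## 4 The Information Balance

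Let $i(\cdot)$ be the binary entropy in bits, and $I(\cdot\mid\cdot)$ the conditional entropy. As in [5], information is counted digit by digit. The *association capacity* $A$ is the supremum of

$$\limsup\ \frac{M+1}{m}\big[\,i(q)-I(y^0\mid\tilde y)\,\big]$$

over all choices of $M$ and $\Theta$ that meet the hi-fi requirement. It is 0 if there is no such choice.

In *auto-association*, the content pattern is the address itself, so $q=p$ and neuron $j$ has $y^l=x_j^l$. The *completion capacity* $C$ is defined like $A$, with $I(x_j^0\mid c_j)$ in place of $i(q)$.

Let $q\to0$ and $b=\ln(1/q)$, so that $i(q)\sim qb/\ln2$. Under the hi-fi requirement, $P(\tilde y\ne y^0)=qe_1+\bar qe_0=o(q)$. Hence

$$I(y^0\mid\tilde y)\le i\big(P(\tilde y\ne y^0)\big)=o(i(q)).$$

Moreover, for $p'<1$ and $p\to0$,

$$I(x_j^0\mid c_j)=(1-pp')\,i\Big(\frac{p(1-p')}{1-pp'}\Big)\sim(1-p')\,i(p).$$

Writing $\lambda^*$ for the supremum of the limiting hi-fi loads in the task at hand, we obtain

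$$A=\frac{\lambda^*}{\ln2},\qquad C=(1-p')\frac{\lambda^*}{\ln2}.\tag{9}$$

## 5 Performance of the Models

**Theorem.** *Let $mp\to\infty$. In (i)–(iv), let $q\to0$ and $b=\ln(1/q)=o(\sqrt m)$.*

*(i) **Binary storage.** If $b/(mpp')\to h\in[0,\infty]$, then $A=p'F(h)/\ln2$. The maximum is $A=p'\ln2$, attained for $mpp'\sim\log_2(1/q)$. Nonsparse addresses give $A=0$.*

*(ii) **Incremental storage.** Let $b=o(mp)$, and let $f$ in (4) tend to $f_\infty$. Every local rule has*

$$A\le\frac{f_\infty}{2\ln2}.$$

*Equality holds for the covariance rule. It also holds for the Hebb rule if $p\to0$ and $m\mu^2\to0$. In particular, complete cues with zero average input give $A=1/(2\ln2)$ for the covariance rule.*

*(iii) **Rules that fail.** Under the assumptions of (ii), $A=0$ for the agreement rule, and for the Hebb rule if $p$ is bounded away from zero.*

*(iv) **Pattern completion.** Consider auto-association with the Hebb rule, $a=0$ and $p'<1$. For binary storage, with $h$ as in (i), $C=p'(1-p')F(h)/\ln2$. For incremental storage with $b=o(mp)$ and $mp^2\to0$, $C=p'(1-p')/(2\ln2)$. The maxima are $(\ln2)/4$ and $1/(8\ln2)$, both at $p'=\frac12$.*

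*(v) **Nonsparse contents.** If $q$ is bounded away from zero, then $A=0$ for binary storage and for every local rule.*

Formula (4) contains the fault-tolerance factors of [5], as Table 1 shows.

| Storage and rule | Input and addresses | Capacity $A$ |
|---|---|---|
| binary, $H$ | $a=0$, $\ mpp'\sim\log_2(1/q)$ | $p'\ln2$ |
| incremental, $H$ or $R_0$ | $a=0$, $\ b\ll mp\ll\sqrt m$ | $\dfrac{p'}{2\ln2}$ |
| incremental, $R_0$ | $a=-p/\bar p$, $\ p$ fixed | $\dfrac{\bar p\,p'^2}{p'-2pp'+p}\cdot\dfrac1{2\ln2}$ |

TABLE 1. Hi-fi capacities in bits per synapse, for $q\to0$ and $b=\ln(1/q)=o(\sqrt m)$.

*Proof.* (i) Combine Proposition 1 with (9). With $\xi=e^{-h}$ we have $F=\ln\xi\,\ln(1-\xi)$, which is symmetric about $\xi=\frac12$. Its derivative has the sign of $(1-\xi)\ln(1-\xi)-\xi\ln\xi$. This expression is concave on $[0,\frac12]$ and vanishes at both ends, so it is nonnegative there. Hence $\max F=F(\ln2)=(\ln2)^2$. Nonsparse addresses have $h=0$.

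(ii) The upper bound is (8). Conversely, choose $M$ so that $\lambda\to\lambda_\infty\in(0,f_\infty/2)$. For the rules named, Proposition 2 gives $r^2/b\to f_\infty/\lambda_\infty>2$ with $r>0$, and Proposition 3(a) applies. Now use (9).

(iii) Suppose that $\lambda$ is bounded away from zero along a subsequence.

The agreement rule has $g_1=-g_0=2$. By (3), $r\le(Mq\bar q)^{-1/2}+2S(Mv)^{-1/2}$. For typical $K$ this gives $r^2=O(b/m+qb)=o(b)$.

For $H$ we have $|s|\le2m$ and $\sigma^2\ge Mq\bar qp^2U^2$. Thus $r^2\le b$ whenever $|U|\ge D\sqrt m$, for a large enough constant $D$. By the central limit theorem for $K$, this event has probability bounded away from zero.

In both cases Proposition 3(b) excludes (1).

(iv) If $c_j=0$, the self-connection of neuron $j$ receives no input. The neuron is then exactly that of Sect. 2, with $m-1$ lines and $q=p$. This case covers all neurons with $x_j^0=0$ and the fraction $1-p'>0$ of those with $x_j^0=1$. So the hi-fi load cannot exceed that of hetero-association.

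If $c_j=1$, the neuron should fire. Its self-connection is at least as large as any Hebbian synapse onto it could be. It therefore fires at least as often as a neuron of Sect. 2 with $y^0=1$ and the same $K$, and $K$ is still typical with probability tending to 1. The thresholds chosen above thus work for it too. (For $a=0$ and $mp^2\to0$, every typical $K$ has $(pU)^2=o(v)$.)

Hence $\lambda^*$ is the same as in (i) and (ii), and (9) gives $C$.

(v) The hi-fi requirement gives $e_0\to0$. Choose $b\to\infty$ so slowly that (1) and (6) hold. Proposition 1(a) or (8) yields $\lambda=O(1)$. Hence $M/m\to0$, and $A=0$. ∎

## 6 Discussion

### 6.1 The Assumptions

The condition $\ln(1/q)=o(\sqrt m)$ holds whenever a content pattern of length $n$ has at least one active bit on average and $\ln n=o(\sqrt m)$. At the binary optimum it means $mp^2\to0$, which is weaker than the condition $m^{2/3}p\to0$ used in [5].

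For incremental storage, [5] states no range of validity for its normal approximation. Condition (6) supplies one, and its part $b=o(mp)$ cannot simply be dropped. To see this, take the Hebb rule with $a=0$, $mp^2\to0$, $b/(mpp')\to h\in(0,\infty)$ and $Mpq\to\xi\in(0,\infty)$. The potential is $N+Ky^0$, where for typical $K$

$$\ln Ee^{tN}=M\ln\big(\bar q+q(\bar p+pe^t)^K\big)\sim K\xi(e^t-1).$$

The noise is therefore Poissonian. By the Gärtner–Ellis theorem [6, Theorem 2.3.6], $N/K\to\xi$, and

$$P(N\ge zK)=e^{-K(z\ln(z/\xi)-z+\xi+o(1))}\qquad(z>\xi).$$

Since $e_1\to0$ requires $\Theta\le(\xi+1+o(1))K$ on most cues, the exponent of $e_0$ is at most $K[(1+\xi)\ln(1+1/\xi)-1+o(1)]$. This is smaller than $K/(2\xi)$ by a constant factor. At the load $p'/2$ we have $K/(2\xi)\sim b$, so loads near $p'/2$ violate the hi-fi requirement. This remark is not used in the proof.

The binary threshold also needs care. With $\Theta=K$ one would have $e_0\ge Ep_1^K=(1-pp'p_0)^m$, whose exponent is too small because weak cues dominate. The cost of fluctuating activity was studied by Nadal [7]. The threshold $\max(K,k)$ avoids this cost by silencing the neuron on such cues.

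We have not treated the finite-size and low-fidelity curves of [5], or its patterns with a single active bit.

### 6.2 Relation to Earlier Work

The model, the capacity definitions and the constants are those of [5] and its predecessors [1–4, 8]. The optimality of the covariance rule in signal-to-noise ratio is due to Dayan and Willshaw [9] and to Palm (see [5]). Our coordinates $\beta,g_0,g_1$ are a variant of those in [5]. The Cauchy–Schwarz inequality takes the place of the optimization there. A Poisson description of the Hebbian noise appears in [4].

Conditioning on the usage of a neuron goes back at least to Buckingham and Willshaw [10]. Knoblauch [11] analysed the exact distribution of the binary potentials and the range of its binomial approximation. Appendix 1 needs only one pointwise bound on the conditional probability.

The closest rigorous work is by Gripon, Heusel, Löwe and Vermet [12], who study exact recall of a pattern at $p=(\ln m)/m$. They find a sharp threshold for binary storage with winner-take-all retrieval, and they obtain lower bounds of the type in (2) from positive association. For incremental Hebbian storage their bounds have different constants, the lower one coming from exponential moments. Löwe and Vermet [13] extend such lower bounds to higher-order interactions. These papers do not give the constant $1/(2\ln2)$.

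The change of measure in Appendix 2 is Cramér's, in the form used to prove the Gärtner–Ellis theorem [6]. The entropy bound in Sect. 4 is Fano's inequality.

### 6.3 Summary

Under the assumptions of the theorem:

- The hi-fi association capacity is the largest admissible load divided by $\ln2$.
- Binary storage admits loads up to $p'\ln p_0\ln p_1$, which is at most $p'(\ln2)^2$.
- Incremental storage admits loads up to $f_\infty/2$, and no local rule improves on the covariance rule.

## Appendix 1

Here we prove (2).

**Proposition 4.** *Always $P_k\ge p_1^k$. If $kp\to0$ and $Mpq$ is bounded away from zero, then $P_k\le p_1^k\,e^{O(k^2p)}$.*

*Proof.* Let $L=y^1+\dots+y^M$. Given $y^1,\dots,y^M$, the synapses are independent, and each stays at 0 with probability $Y=\bar p^{\,L}$. Thus $P_k=E(1-Y)^k$ and $EY=p_0$. Jensen's inequality gives the lower bound.

Put $\gamma=kp_0/p_1$. The function $Y^\gamma(1-Y)^k$ is largest at $Y=p_0$. Hence

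$$\frac{P_k}{p_1^k}\le p_0^\gamma\,EY^{-\gamma}=(1-pq)^{M\gamma}\big(\bar q+q\bar p^{-\gamma}\big)^M\le\exp\big(Mq\,[\bar p^{-\gamma}-1-\gamma p]\big).$$

From $p_0\le e^{-Mpq}$ we get $Mpq\,\gamma\le k$, and in particular $\gamma=O(k)$. The square bracket is then $O(\gamma kp^2)$, so the exponent is $O(k^2p)$. ∎

For $k^2p\to0$ we get $P_k/p_1^k\to1$. This also proves Propositions 1 and 2 of [5]; for a row of the matrix, exchange $p$ and $q$.

## Appendix 2

Here we prove (7).

**Proposition 5.** *Assume (6), and let $\lambda$ be bounded away from zero. Then (7) holds uniformly over local rules, values of $a$, typical cues with $\sigma>0$, and both values of $y^0$.*

*Proof.* Taylor's formula shows that a random variable $Y$ with $|Y-EY|\le\varepsilon\to0$ satisfies

$$\ln Ee^Y=EY+\big(\tfrac12+O(\varepsilon)\big)\operatorname{Var}Y.\tag{10}$$

Fix the cue and $y^0$, and rescale the rule so that $\sigma^2=b$. Put $\delta^2=b/(Mq\bar q)=O(b^2/m)$, which tends to 0. By (3),

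$$\beta^2U^2\le\delta^2,\qquad g_y^2v\le\delta^2.$$

Since $v\ge p\bar pK$, we also have $g_y=O(b/(mp))\to0$.

*The generating function.* Fix $t\in\mathbb R$ and $l\ge1$. Applying (10) to each address bit gives

$$Y:=\ln E[e^{tZ_l}\mid y^l]=t\beta Uy^l+\big(\tfrac12+o(1)\big)t^2g_{y^l}^2v.$$

The two values of $Y$ differ by $t\beta U+O(\delta^2)=O(\delta)$. So (10) applies again, now to $Y$:

$$\begin{aligned}\ln Ee^{tZ_l}&=EY+\big(\tfrac12+o(1)\big)q\bar q\,\big(t\beta U+O(\delta^2)\big)^2\\&=tEZ_l+\big(\tfrac12+o(1)\big)t^2\operatorname{Var}Z_l+O(q\bar q\delta^3).\end{aligned}$$

Now sum over $l=1,\dots,M$, using $M\operatorname{Var}Z_l=b$ and $Mq\bar q\delta^3=b\delta$. Given the cue, the bits of $x^0$ are independent with variance at most $p\bar p$. By (10), pair 0 therefore adds only $O(\delta^2)$ after centring. For $X=d-Ed$ we conclude that

$$\psi(t):=\ln Ee^{tX}=\big(t^2/2+o(1)\big)b.\tag{11}$$

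*The tails.* Markov's inequality with $t=\pm z$ gives $P(\pm X\ge zb)\le e^{-(z^2/2+o(1))b}$.

For the lower bound, take $t=z+\varepsilon$ with $\varepsilon>0$, and define $dQ=e^{tX-\psi(t)}dP$. By (11), for every fixed $\tau$,

$$\ln E_Qe^{\tau(X-tb)}=\psi(t+\tau)-\psi(t)-\tau tb=\big(\tau^2/2+o(1)\big)b.$$

The upper bound just proved therefore gives $Q(|X-tb|<\varepsilon b)\to1$. On this event $X>zb$ and $dP/dQ\ge e^{\psi(t)-t(t+\varepsilon)b}$. Hence

$$P(X\ge zb)\ge e^{-(t^2/2+t\varepsilon+o(1))b}.$$

Let $\varepsilon\to0$. The same argument applies to $-X$. All estimates hold along arbitrary sequences of rules, values of $a$ and typical cues, so they are uniform. ∎
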